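# Optimistic Accelerated Gradient Descent and Optimal Variational Regret Bounds

Claude

*Autonomous unpublished manuscript*

#### Abstract

This note determines, up to absolute constants, the minimax static regret of online smooth convex optimization in terms of the functional variation $V$, with one gradient per round. Let the costs be $L$-smooth with values in $[0,B]$, let $R$ be the Bregman diameter of the domain, and put $W=B+V$. The known guarantee for online accelerated gradient descent is of order $\sqrt{LRW}+W$. We improve it to

$$\sqrt{LRW}+\min\Big\{W,\ \sqrt{(\kappa B+\sqrt\kappa\,LR)\,W}\Big\},$$

where $\kappa\le d/2$ is an affine invariant of the domain. The bound holds for every convex body and every norm, and the method does not need to know $V$. A lower bound for randomized algorithms shows that it is optimal over domains with a given $\kappa\ge 1$. On a high-dimensional Euclidean ball we obtain the sharper rate $\Theta\big(\min\{B\sqrt T,\ B+(LR)^{1/3}B^{2/3}+\sqrt{(LR+B)V}\}\big)$ for every horizon $T$. The general bound extends to dynamic regret.

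## 1 Introduction

Yang [1] analyzed Nesterov's accelerated method as an online algorithm and bounded its regret by the functional variation $V$ of Besbes et al. [2]. With $W=B+V$, the static bound in [1] is $2\sqrt{\gamma RW}$, for a parameter $\gamma\ge\max\{L,W/R\}$. The best admissible $\gamma$ gives

$$2\max\{\sqrt{LRW},\ W\}.$$

The square-root rate therefore lasts only while $W\le LR$, after which the guarantee is linear in $V$. The dynamic bound in [1] contains the same linear term.

Later work has pursued related guarantees. Campolongo and Orabona [3, 4] obtained regret $O(W)$ with implicit updates, which use the whole cost function. The $\Omega(V)$ lower bound in [3] puts no limit on the range of the costs. Kamijima et al. [5] used acceleration to bound the per-round error when every change is small; the resulting regret bound grows with the horizon. Square-root bounds are known for the *gradient* variation [6, 7, 8, 9], but on a thin domain that quantity can be arbitrarily large while $V$ stays fixed.

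We identify the optimal dependence on $V$. A square-root rate holds on every domain, with a coefficient governed by an affine invariant $\kappa$. This invariant enters with exponent $1/2$ next to the range and with exponent $1/4$ next to the smoothness. Both exponents are sharp, so no $O(\sqrt V)$ bound can have constants depending on $L,R,B$ alone. On the Euclidean ball the term $\sqrt{LRB}$ can also be improved, to $(LR)^{1/3}B^{2/3}$.

Several ingredients come from earlier work. The algorithm joins accelerated averaging [10, 1] with the optimistic step of [6, 7]; related combinations appear in offline optimization [11, 12, 13]. It is tuned by doubling on an observable quantity, as in [14]. Measuring a domain by a strongly convex function for its own norm follows [15], and Lemma 2 is a form of Landau's interpolation inequality. The lower bounds use the classical random-sign argument [16] and smoothed maxima of hidden linear functions [17, 18]. To these we add a maximum whose offsets slide over time, and a funnel-shaped domain that forces the factor $\kappa^{1/4}$.

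## 2 Preliminaries and Notations

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior (otherwise, work in its affine hull). Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. In round $t$ the learner uses past feedback to choose an action $x_t\in\Omega$ and a query point $y_t\in\Omega$. It then pays $f_t(x_t)$ and observes $\nabla f_t(y_t)$. Our algorithms take $y_t=x_t$, while our lower bounds allow any $y_t$. The static regret, and the dynamic regret against $u_1,\dots,u_T\in\Omega$, are

$$\mathcal R_T^s=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\Omega}\sum_{t=1}^Tf_t(u),\qquad \mathcal R_T^d(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

The dynamic regret of [1] is the case where each $u_t$ minimizes $f_t$. With $f_0=0$, the functional and gradient variations are

$$V=\sum_{t=2}^T\max_{x\in\Omega}|f_t(x)-f_{t-1}(x)|,\qquad V^g=\sum_{t=1}^T\max_{x\in\Omega}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2 .$$

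For a differentiable function $\omega$, write $D_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$. We keep the three assumptions of [1].

**Assumption 1.** There is a function $\omega$ with $\frac12\|x-y\|^2\le D_\omega(x,y)\le R$ for all $x,y\in\Omega$.

**Assumption 2.** Every $f_t$ takes values in $[0,B]$ on $\Omega$, where $B>0$.

**Assumption 3.** Every $f_t$ is convex, and $\|\nabla f_t(x)-\nabla f_t(y)\|_*\le L\|x-y\|$ for $x,y\in\Omega$, where $L>0$.

Throughout, $W=B+V$. The domain has a norm of its own,

$$\|e\|_\Omega=\min\{s\ge0:\ e\in s(\Omega-\Omega)\}.$$

We call $\Omega$ **$\kappa$-regular** if some differentiable $\psi$ satisfies

$$\tfrac12\|x-y\|_\Omega^2\le D_\psi(x,y)\le\kappa\qquad\text{for all }x,y\in\Omega. \tag{1}$$

This property is invariant under invertible affine maps, and it forces $\kappa\ge1/2$. It does not restrict the domain: by John's theorem, every $\Omega$ satisfies (1) with a quadratic $\psi$ and $\kappa=d/2$. Every ellipsoid, however thin, has $\kappa=1/2$. Squared $\ell_p$ norms give $\kappa=O(\log d)$ for the simplex and the $\ell_1$ ball.

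Table 1 compares the guarantees. Here $P$ bounds the path length of the comparators, and $\bar R$ and $K$ are defined in (3).

| Regret | Reference | Bound | Remark |
|---|---|---|---|
| static | [6, 7] | $O(LR+\sqrt{RV^g})$ | gradient variation |
| static | [3] | $O(W)$ | uses all of $f_t$ |
| static | [1] | $O(\sqrt{LRW}+W)$ | needs $V$ |
| static | Theorems 1, 4 | $\Theta\big(\sqrt{LRW}+\min\{W,\sqrt{(\kappa B+\sqrt\kappa LR)W}\}\big)$ | $\kappa$-regular domains |
| static | Theorem 3 | $\Theta\big(\min\{B\sqrt T,\ B+(LRB^2)^{1/3}+\sqrt{(LR+B)V}\}\big)$ | Euclidean ball |
| dynamic | [8, 9] | $O(\sqrt{(1+P+V^g)(1+P)})$ | does not need $P$ |
| dynamic | [1] | $O(\sqrt{L\bar RW}+W)$ | needs $V$ and $P$ |
| dynamic | Theorem 2 | $O(\sqrt{L\bar RW}+\min\{W,\sqrt{KW}\})$ | needs $P$ |

Table 1: Variational regret bounds. The lower bounds are for sufficiently large dimension.

One can also run the methods of [6, 7] in the norm $\|\cdot\|_\Omega$ and bound the gradient variation by Landau's inequality. This gives $O(\kappa LR+\sqrt{\kappa(LR+B)W})$. Even the smaller of this bound and that of [1] is suboptimal. It loses a factor $\kappa^{1/4}$ when $B\le LR/\sqrt\kappa$ and $V\ge\kappa LR$. On the ball, it loses a factor $(LR/B)^{1/6}$ when $V=0$ and $B\le LR$.

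## 3 Optimistic Accelerated Gradient Descent Method

### 3.1 Accelerated Updates with an Optimistic Step

Fix $a,b>0$ and a starting point $\bar x\in\Omega$, and set

$$\Delta=aD_\omega+bD_\psi,\qquad \tau=\min\{1,a/(8L)\},\qquad v_0=w_0=\bar x,\qquad g_0=0 .$$

For $t=1,2,\dots$, the updates are

$$\begin{aligned}
z_t&=\arg\min_{z\in\Omega}\ \tau\langle g_{t-1},z\rangle+\Delta(z,w_{t-1}),\\
x_t&=(1-\tau)v_{t-1}+\tau z_t,\qquad g_t=\nabla f_t(x_t),\\
w_t&=\arg\min_{w\in\Omega}\ \langle g_t,w\rangle+\Delta(w,w_{t-1}),\\
v_t&=(1-\tau)v_{t-1}+\tau w_t .
\end{aligned}\tag{2}$$

For $\tau=1$ this is optimistic mirror descent. Replacing $z_t$ by $w_{t-1}$ gives an accelerated method with constant momentum. The damped prediction $\tau g_{t-1}$ lets us bound the linearized regret at the points actually played. The learner can observe that quantity, so it can tune itself.

### 3.2 The Online Method and Its Regret Bounds

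A comparator sequence has *budget $(P,Q)$* if

$$\sum_{t\ge2}\|u_t-u_{t-1}\|\le P,\qquad \sum_{t\ge2}\|u_t-u_{t-1}\|_\Omega\le Q .$$

If only $P$ is given, one may take $Q=P/\varrho$, where $\varrho$ is the inradius of $\Omega-\Omega$ in the norm $\|\cdot\|$. When $P>0$ we assume, as in [1], that $D_\omega(x,z)-D_\omega(y,z)\le G\|x-y\|$ on $\Omega$. Define

$$\bar R=R+GP,\qquad \bar\kappa=\kappa(1+2Q),\qquad K=\bar\kappa B+L\sqrt{R\bar R\bar\kappa}. \tag{3}$$

**Algorithm 1** Optimistic Accelerated Gradient Descent

1. Take $\bar x\in\Omega$ and a budget $(P,Q)$. Set $\rho=B$.
2. Begin an epoch: start (2) afresh from $\bar x$, with $a=\rho/\bar R$ and $b=\rho/\bar\kappa$.
3. After each round, compute the maximum of $\sum_{t\in\text{epoch}}\langle g_t,x_t-u_t\rangle$ over sequences with budget $(P,Q)$.
4. If this maximum exceeds $3\rho$, double $\rho$ and return to step 2.

For static regret we take $P=Q=0$, and step 3 is a single linear optimization over $\Omega$.

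**Theorem 1.** (Variational Static Regret Bound) *Suppose Assumptions 1–3 hold and $\Omega$ is $\kappa$-regular. For every $T$, Algorithm 1 with $P=Q=0$ satisfies $\mathcal R_T^s\le64\,\Xi$, where*

$$\Xi=\sqrt{LRW}+\min\Big\{W,\ \sqrt{(\kappa B+\sqrt\kappa\,LR)W}\Big\}.$$

**Theorem 2.** (Variational Dynamic Regret Bound) *Under the same assumptions, for every $T$ and every comparator sequence with budget $(P,Q)$, Algorithm 1 satisfies*

$$\mathcal R_T^d(u_{1:T})\le64\Big(\sqrt{L\bar RW}+\min\{W,\sqrt{KW}\}\Big).$$

For a fixed domain and fixed $L,B$, these bounds are $O(\sqrt{1+V})$ and $O(\sqrt{(1+P)(1+V)})$ over the whole range of $V$. In the next two theorems, $c>0$ is an absolute constant.

**Theorem 3.** (Minimax Static Regret on the Ball) *Let $\|\cdot\|$ be the Euclidean norm and $\Omega$ a ball of radius $r$. Put*

$$\Lambda=Lr^2,\qquad H=B+\Lambda^{1/3}B^{2/3}+\sqrt{(\Lambda+B)V}.$$

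*(i) There is an algorithm that knows $L,B,T$, but not $V$, and satisfies $\mathcal R_T^s\le342\min\{H,B\sqrt T\}$.*

*(ii) Fix $L,r,B>0$, $V\ge0$ and $T\ge1$. In every sufficiently large dimension there is a random cost sequence, satisfying Assumptions 2–3 and of variation at most $V$, on which every randomized algorithm has $\mathbb E\,\mathcal R_T^s\ge c\min\{H,B\sqrt T\}$.*

**Theorem 4.** (Optimality of Theorem 1) *Fix $L,R,B>0$, $V\ge0$ and $\kappa\ge1$. There are a $\kappa$-regular domain in a Euclidean space, a horizon $T$, and a random cost sequence of variation at most $V$, such that Assumptions 1–3 hold and every randomized algorithm has $\mathbb E\,\mathcal R_T^s\ge c\,\Xi$.*

The lower bounds are proved in Section 4. The upper bounds rest on the following lemmas. The first is the standard three-point inequality [1, Lemma 1].

**Lemma 1.** *If $z^+=\arg\min_{z\in\Omega}\langle g,z\rangle+\Delta(z,w)$, then for every $u\in\Omega$,*

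$$\langle g,z^+-u\rangle\le\Delta(u,w)-\Delta(u,z^+)-\Delta(z^+,w).$$

**Lemma 2.** *Suppose $h$ has a $2L$-Lipschitz gradient on $\Omega$ and $\max_\Omega h-\min_\Omega h\le\theta$. For all $x\in\Omega$ and $e\in\mathbb R^d$,*

$$\langle\nabla h(x),e\rangle\le\frac a4\|e\|^2+\frac b2\|e\|_\Omega^2+\frac{\theta^2}{2b}+4L\theta\sqrt{\frac R{ab}} .$$

*Proof of Lemma 2.* Write $e=\|e\|_\Omega(p-q)$ with $p,q\in\Omega$. For $s\in(0,1]$, the points $x+s(p-x)$ and $x+s(q-x)$ lie in $\Omega$. By the mean value theorem, some $\xi$ on the segment between them satisfies $s\langle\nabla h(\xi),p-q\rangle\le\theta$. The diameter of $\Omega$ is at most $\sqrt{2R}$, so $\|\xi-x\|\le s\sqrt{2R}$. Therefore

$$\langle\nabla h(x),e\rangle\le\frac\theta s\|e\|_\Omega+2Ls\sqrt{2R}\,\|e\|\le\frac a4\|e\|^2+\frac b2\|e\|_\Omega^2+\frac{\theta^2}{2bs^2}+\frac{8L^2Rs^2}a .$$

Now use $\inf_{0<s\le1}(\alpha s^{-2}+\beta s^2)\le\alpha+2\sqrt{\alpha\beta}$. ∎

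In the next two lemmas, rounds are numbered $1,\dots,n$ from the start of an epoch, while $V$ and $W$ still refer to the whole cost sequence. Put

$$e_t=z_t-w_t,\qquad e_t'=z_t-w_{t-1},\qquad M=\sum_{t=1}^n\big(\|e_t\|^2+\|e_t'\|^2\big).$$

**Lemma 3.** $\sum_{t=2}^n\|x_t-x_{t-1}\|^2\le2M$.

*Proof of Lemma 3.* We have $w_t-w_{t-1}=e_t'-e_t$ and $z_t-z_{t-1}=e_t'-e_{t-1}$. Hence the squared increments of each of the sequences $w$ and $z$ sum to at most $2M$. With $v_{-1}=v_0$,

$$v_t-v_{t-1}=(1-\tau)(v_{t-1}-v_{t-2})+\tau(w_t-w_{t-1}).$$

By convexity of $\|\cdot\|^2$, the sum $X=\sum_{t=1}^n\|v_t-v_{t-1}\|^2$ satisfies $X\le(1-\tau)X+2\tau M$. Thus $X\le2M$. The claim follows by applying convexity once more to

$$x_t-x_{t-1}=(1-\tau)(v_{t-1}-v_{t-2})+\tau(z_t-z_{t-1}).\qquad∎$$

**Lemma 4.** *Let $\Gamma=f_1(\bar x)-\min_\Omega f_1$, where $f_1$ is the first cost of the epoch. For every sequence with budget $(P,Q)$,*

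$$\sum_{t=1}^n\langle g_t,x_t-u_t\rangle\le2\rho+\frac{8L\bar R(\Gamma+2V)}\rho+\min\Big\{2W,\frac{8KW}\rho\Big\}.$$

*Proof of Lemma 4.* Let $m=(1-\tau)/\tau$, so that $m\le8L/a$. The updates give $x_t-v_t=\tau e_t$ and $v_t-w_t=m(v_{t-1}-v_t)$. Hence

$$x_t-u_t=(w_t-u_t)+m(v_{t-1}-v_t)+\tau e_t .$$

Apply Lemma 1 to $w_t$ with comparator $u_t$, and to $z_t$ with comparator $w_t$. Adding the two inequalities gives

$$\langle g_t,w_t-u_t\rangle+\tau\langle g_{t-1},e_t\rangle\le\Delta(u_t,w_{t-1})-\Delta(u_t,w_t)-\Delta(w_t,z_t)-\Delta(z_t,w_{t-1}).$$

Combining these displays and summing over $t$, we obtain

$$\sum_t\langle g_t,x_t-u_t\rangle\le S_1+S_2+S_3-\frac a2M-\frac b2\sum_t\|e_t\|_\Omega^2, \tag{4}$$

where

$$S_1=\sum_t\big(\Delta(u_t,w_{t-1})-\Delta(u_t,w_t)\big),\quad S_2=m\sum_t\langle g_t,v_{t-1}-v_t\rangle,\quad S_3=\tau\sum_t\langle g_t-g_{t-1},e_t\rangle .$$

*Bound on $S_1$.* For $u,w,p,q\in\Omega$,

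$$\langle\nabla\psi(u)-\nabla\psi(w),p-q\rangle=D_\psi(p,w)-D_\psi(p,u)-D_\psi(q,w)+D_\psi(q,u)\le2\kappa .$$

Since $D_\psi(\cdot,w)$ is convex, it follows that $D_\psi(u,w)-D_\psi(u',w)\le2\kappa\|u-u'\|_\Omega$. Consequently,

$$S_1\le\Delta(u_1,w_0)+\sum_{t\ge2}\big(\Delta(u_t,w_{t-1})-\Delta(u_{t-1},w_{t-1})\big)\le a\bar R+b\bar\kappa=2\rho .$$

*Bound on $S_2$.* Convexity and smoothness of $f_t$ at $x_t$ give

$$\langle g_t,v_{t-1}-v_t\rangle\le f_t(v_{t-1})-f_t(v_t)+\tfrac12L\tau^2\|e_t\|^2 .$$

The differences of function values sum to at most $f_1(v_0)-f_n(v_n)+V\le\Gamma+2V$. Since $m\tau^2\le\tau$,

$$S_2\le\frac{8L}a(\Gamma+2V)+\frac{\tau L}2M .$$

*Bound on $S_3$.* Let $h_1=f_1$, and let $h_t=f_t-f_{t-1}$ for $t\ge2$. Put $\theta_t=\max_\Omega h_t-\min_\Omega h_t$. Then $\theta_t\le2B$ and $\sum_t\theta_t\le2W$. With $J_t=\langle\nabla h_t(x_t),\tau e_t\rangle$, smoothness, Cauchy–Schwarz and Lemma 3 yield

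$$S_3\le\sum_tJ_t+\tau L\sum_{t\ge2}\|x_t-x_{t-1}\|\,\|e_t\|\le\sum_tJ_t+\sqrt2\,\tau LM .$$

We bound $J_t$ in two ways. Since $\tau e_t=x_t-v_t$, and $h_t$ is an $L$-smooth function minus a convex one,

$$J_t\le h_t(x_t)-h_t(v_t)+\tfrac12L\tau^2\|e_t\|^2\le\theta_t+\tfrac a4\|e_t\|^2 .$$

Lemma 2 gives the second bound. Together they imply

$$\sum_tJ_t\le\frac a4M+\frac b2\sum_t\|e_t\|_\Omega^2+\min\Big\{2W,\ \frac{2BW}b+8LW\sqrt{\frac R{ab}}\Big\}.$$

By the choice of $a$ and $b$, the second entry of this minimum is at most $8KW/\rho$.

Substitute the three bounds into (4). The terms in $\|e_t\|_\Omega^2$ cancel. The coefficient of $M$ is $(\frac12+\sqrt2)\tau L-\frac a4$, which is negative because $\tau L\le a/8$. ∎

*Proof of Theorems 1 and 2.* Theorem 1 is the case $P=Q=0$ of Theorem 2. Let

$$\rho_*=\sqrt{L\bar RW}+\min\{W,\sqrt{KW}\},$$

and consider an epoch with $\rho\ge4\rho_*$. Since $\Gamma+2V\le2W$, the second term in Lemma 4 is at most $4\sqrt{L\bar RW}$. The third term is at most $2\min\{W,\sqrt{KW}\}$. The quantity computed in step 3 is therefore at most $3\rho$, and this epoch never triggers a restart.

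Since $\bar\kappa\ge1/2$, the initial value $\rho=B$ is at most $\sqrt2\rho_*$. Hence every epoch has $\rho\le8\rho_*$.

Within an epoch, the rounds before the last contribute at most $3\rho$ to the regret, by convexity and the restart rule. The last round contributes at most $B\le\rho$. The values of $\rho$ double, so the total regret is at most $4\sum\rho\le8\max\rho\le64\rho_*$. ∎

On the ball, a warm start makes $\Gamma$ much smaller than $B$. We use the following auxiliary fact, proved in Appendix A.

**Lemma 5.** *On the Euclidean unit ball, for every $k\ge1$, there is an algorithm with $y_t=x_t$ whose static regret over $k$ rounds is at most $6B\sqrt k$ for all differentiable convex costs with values in $[0,B]$.*

*Proof of Theorem 3(i).* Rescale to the unit ball, so that $L=\Lambda$, $R=2$ and $\kappa=1/2$. The algorithm has three stages.

1. Run the algorithm of Lemma 5 for $k=\min\{T,\lceil(\Lambda/B)^{2/3}\rceil\}$ rounds. Let $\bar x$ be the average of its actions.
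2. Run Algorithm 1 from $\bar x$ with $P=Q=0$, as long as $\rho\le B\sqrt T$.
3. If a doubling makes $\rho>B\sqrt T$, use Lemma 5 for all remaining rounds.

Put $H'=\min\{H,B\sqrt T\}$. The first stage costs at most $6B\sqrt k\le6H'$.

Suppose $k<T$, so that $k\ge(\Lambda/B)^{2/3}$. For every $s>k$ and $u\in\Omega$,

$$f_s(\bar x)-f_s(u)\le\frac1k\sum_{t\le k}\big(f_s(x_t)-f_s(u)\big)\le\frac{6B}{\sqrt k}+2V .$$

This bounds $\Gamma$ in every epoch. The second term in Lemma 4 is then at most

$$\frac{96\Lambda^{2/3}B^{4/3}+64\Lambda V}\rho\le\frac{96H^2}\rho .$$

Here $K=B/2+\sqrt2\Lambda$. The third term in Lemma 4 is therefore at most $4B$ if $V\le B$, and at most $24(\Lambda+B)V/\rho$ if $V>B$. For $\rho\ge12H$, the second and third terms sum to at most $8H+4H\le\rho$, so no restart occurs.

It follows that $\rho$ never exceeds $24H$, and the second stage costs at most $8\cdot24H'$. The third stage is reached only if $B\sqrt T<24H$, and it then costs at most $6B\sqrt T\le144H'$. The total is at most $342H'$. ∎

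## 4 Lower Bounds

In this section the norm is Euclidean, $x[i]$ is the $i$-th coordinate of $x$, and $\gtrsim$ hides absolute constants. All domains lie in the unit ball, and $\Lambda$ denotes the smoothness constant. Scaling by $r$ gives Theorem 3(ii). Scaling by $\sqrt{R/2}$, with $\Lambda=LR/2$ and $\omega=\frac12\|\cdot\|^2$, gives Theorem 4. The random costs are drawn before play begins, independently of the learner, so we may condition on the learner's randomness.

For a convex $\mu$-Lipschitz function $\phi$ on $\mathbb R^d$, let

$$\mathcal M\phi(x)=\min_y\Big\{\phi(y)+\frac\Lambda2\|x-y\|^2\Big\}$$

be its Moreau envelope. We use these standard facts.

- The envelope is convex and $\Lambda$-smooth, and $\phi-\mu^2/(2\Lambda)\le\mathcal M\phi\le\phi$.
- The map $\mathcal M$ preserves pointwise order and does not increase uniform distances on $\mathbb R^d$.
- The minimizer $y$ lies within distance $\mu/\Lambda$ of $x$, and $\nabla\mathcal M\phi(x)=\Lambda(x-y)$. Hence, if two such functions agree on the closed ball of that radius around $x$, their envelopes have the same value and gradient at $x$.

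### 4.1 Two Constructions

Given an integer $k\ge1$, write $\nu=k^{-1/2}$.

**Lemma 6.** *Fix $k$ and $\mu>0$. Let $\Omega$ be the unit ball or its nonnegative part, in sufficiently large dimension. In each case below there is a random sequence of convex $\Lambda$-smooth costs with the stated properties for every $T\ge k$ and every algorithm. The costs take values in $[0,2\mu]$ on the ball and in $[0,\mu\nu]$ on its nonnegative part.*

*(a) If $8\mu k^{3/2}\le\Lambda$, the variation is zero and $\mathbb E\,\mathcal R_T^s\ge\mu\sqrt k/4$.*

*(b) If $0<V\le\Lambda$ and $\mu=\frac12\sqrt{\Lambda V/k}$, the variation is at most $V$ and $\mathbb E\,\mathcal R_T^s\ge\sqrt{\Lambda V}/16$.*

*Proof of Lemma 6.* Take $k$ disjoint blocks, each of $N\ge4k(\Lambda/\mu)^2$ coordinates. Choose $i_j$ uniformly from block $j$, independently for each $j$. Put $\delta=4\mu^2/\Lambda$. For $t\le k$, let $f_t=\mathcal M\phi_t$, where

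$$\phi_t(x)=\max\Big\{0,\ \max_{j\le k}\big(\mu\nu-\mu x[i_j]-\delta\,c_t(j)\big)\Big\}.$$

In case (a) the offsets are $c_t(j)=j-1$. In case (b) they slide: $c_t(j)=\max\{j-t,0\}$. For $t>k$, set $f_t=f_k$.

The stated ranges follow from $0\le f_t\le\phi_t$. The variation is zero in case (a) and at most $k\delta=V$ in case (b). The point $u\in\Omega$ with entry $\nu$ at each $i_j$ and zero elsewhere has $f_t(u)=0$ for all $t$. So the regret equals the learner's total cost.

Consider an auxiliary run in which, in round $t\le k$, the pieces $j>t$ are deleted from $\phi_t$. In this run, $x_t$ and $y_t$ depend only on $i_1,\dots,i_{t-1}$. Let $E$ be the event that, in this run,

$$|x_t[i_j]|\le\mu/\Lambda\quad\text{and}\quad|y_t[i_j]|\le\mu/\Lambda\qquad\text{for all }1\le t\le j\le k .$$

A point of the unit ball has at most $(\Lambda/\mu)^2$ coordinates of magnitude above $\mu/\Lambda$. A union bound over the $2k$ points gives $\Pr(E^c)\le2k(\Lambda/\mu)^2/N\le1/2$.

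Suppose $E$ holds, and let $y$ be within distance $\mu/\Lambda$ of $y_t$. For $j>t$, piece $j$ exceeds piece $t$ at $y$ by at most $4\mu^2/\Lambda-\delta=0$. Deleting these pieces therefore leaves $\nabla f_t(y_t)$ unchanged. By induction, the real and auxiliary runs coincide on $E$. On this event, for $t\le k$,

$$f_t(x_t)\ge\phi_t(x_t)-\frac{\mu^2}{2\Lambda}\ge\mu\nu-\frac38\delta-\delta\,c_t(t).$$

In case (a), this is at least $\mu\nu-k\delta\ge\mu\nu/2$. In case (b), the sum over $t\le k$ is at least $\frac12\sqrt{\Lambda V}-\frac38V\ge\frac18\sqrt{\Lambda V}$. Costs are nonnegative and $\Pr(E)\ge1/2$, which proves both claims. ∎

**Lemma 7.** *Suppose $\Omega$ contains the cube $C$ on which $|x[i]|\le\nu$ for $1\le i\le k$ and all other coordinates vanish. For $1\le i\le k$ and $\sigma\in\{-1,0,1\}$, let $F_{i,\sigma}$ be costs such that:*

- *$F_{i,\sigma}(x)-\sigma\mu x[i]$ attains its minimum over $\Omega$ at every point of $C$;*
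- *any two of the costs differ by at most $10\mu\nu$ on $\Omega$.*

*Put $A=\mu\sqrt k$. If $V\ge10A$ and $T\ge kV/(10A)$, there is a random sequence of these costs, of variation at most $V$, on which every algorithm has $\mathbb E\,\mathcal R_T^s\ge\sqrt{AV/60}$.*

*Proof of Lemma 7.* Let $n=\lfloor V/(10A)\rfloor\ge V/(20A)$. In the first $kn$ rounds, use each index $i$ exactly $n$ times, with independent uniform signs $\sigma_t\in\{-1,1\}$. Afterwards use $F_{1,0}$. The variation is at most $10\mu\nu kn=10An\le V$.

For $u\in C$, the first hypothesis gives $F_{i,\sigma}(x)-F_{i,\sigma}(u)\ge\sigma\mu(x[i]-u[i])$. Each action is independent of the current sign, so the learner's terms have mean zero. Choose $u[i]=\pm\nu$ with sign opposite to the sum of the signs used with index $i$. The expected regret is then at least $k\mu\nu\,\mathbb E|Z|$, where $Z$ is a sum of $n$ independent signs.

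Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{n/3}$. Thus the expected regret is at least $A\sqrt{n/3}\ge\sqrt{AV/60}$. ∎

### 4.2 Proofs of the Lower Bounds

*Proof of Theorem 3(ii).* It suffices to force regret $\gtrsim\min\{X,B\sqrt T\}$ for each of the three terms $X$ in $H$.

*The term $B$.* Draw one uniform sign $\sigma$ and use the cost $\frac B2(1+\sigma x[1])$ in every round. The first round has expected regret $B/2$, and later rounds have nonnegative regret.

*The term $\Lambda^{1/3}B^{2/3}$.* If $\Lambda<4B$, the previous bound suffices. Otherwise apply Lemma 6(a) with $\mu=B/2$ and $k=\min\{T,\lfloor(\Lambda/(4B))^{2/3}\rfloor\}$. The expected regret is at least $B\sqrt k/8$.

*The term $\sqrt{(\Lambda+B)V}$.* Assume $V>0$, and decrease $V$ if necessary so that $\max\{\Lambda,B\}V\le B^2T$. We must force regret $\gtrsim\sqrt{\max\{\Lambda,B\}V}$. There are three cases.

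First let $\Lambda\le B$. If $V<5B$, the bound $B/2$ suffices. Otherwise apply Lemma 7 with $k=1$, $\mu=B/2$ and $F_{1,\sigma}=\frac B2(1+\sigma x[1])$.

Next let $\Lambda>B$ and $V\le3\Lambda$. Apply Lemma 6(b) with $k=T$ and variation $V/3$. The range of the costs is at most $\sqrt{\Lambda V/(3T)}\le B$.

Finally let $\Lambda>B$ and $V>3\Lambda$. Take $k=\lfloor(\Lambda/B)^2\rfloor$ and $\mu=B/4$, and define

$$F_{i,\sigma}=\frac B2+\mathcal M\phi_{i,\sigma},\qquad \phi_{i,\sigma}(x)=\mu\max\{\sigma x[i],\ \|x\|_\infty-4\nu\}.$$

These costs take values in $[0,B]$ on the ball. Every $\phi_{i,\sigma}$ lies between $\mu(\|x\|_\infty-4\nu)$ and $\mu\|x\|_\infty$, so any two costs differ by at most $4\mu\nu$.

Moreover, $\phi_{i,\sigma}(x)\ge\sigma\mu x[i]$ everywhere, with equality when $\|x\|_\infty\le2\nu$. Since $\mu/\Lambda\le\nu$, we get $\mathcal M\phi_{i,\sigma}(x)\ge\sigma\mu x[i]-\sigma^2\mu^2/(2\Lambda)$, with equality on $C$.

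Here $\Lambda/6\le A\le\Lambda/4$. Hence $V\ge10A$ and $kV/(10A)\le\Lambda V/B^2\le T$. Lemma 7 gives regret $\gtrsim\sqrt{\Lambda V}$. ∎

*Proof of Theorem 4.* Up to a constant factor, it suffices to force each term of $\Xi$ separately, and each may use its own domain. The ball is $1/2$-regular. Theorem 3(ii), with $T$ large, therefore supplies the lower bounds $B$ and $\sqrt{\Lambda V}$.

Suppose first that $V\le B$. Then $\Xi\lesssim B+\sqrt{\Lambda B}$, so we may assume $\Lambda\ge8B$. Let $\Omega$ be the nonnegative part of the unit ball. Its diameter is at most $\sqrt2$, and $\Omega-\Omega$ contains the unit ball. Hence $\psi=\frac12\|\cdot\|^2$ shows that it is $1$-regular. Apply Lemma 6(a) with $k=\lfloor\sqrt{\Lambda/(8B)}\rfloor$ and $\mu=B\sqrt k$. The costs lie in $[0,B]$, and the expected regret is at least $Bk/4\gtrsim\sqrt{\Lambda B}$.

Now suppose that $V>B$. Then

$$\Xi\lesssim\sqrt{\Lambda V}+\min\{V,\sqrt{\kappa BV}\}+\min\{V,\kappa^{1/4}\sqrt{\Lambda V}\},$$

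and the last two terms remain.

*The second term.* If $V<5B$, the lower bound $B$ suffices. Otherwise let $k=\lfloor\min\{\kappa,V/(5B)\}\rfloor$ and $\Omega=[-\nu,\nu]^k$, which is $k/2$-regular. Use $F_{i,\sigma}=B/2+\sigma\mu x[i]$ with $\mu=B/(2\nu)$. Then $A=kB/2\le V/10$, and Lemma 7 gives regret at least $\sqrt{kBV/120}$.

*The third term.* If $\kappa<8$, the lower bound $\sqrt{\Lambda V}$ suffices. Otherwise set

$$\varepsilon=\sqrt{2/\kappa}\le\tfrac12,\qquad A=\min\Big\{\frac\Lambda{2\varepsilon},\frac V{10}\Big\},\qquad k=\Big\lceil\frac{16A^2}{B^2}\Big\rceil,\qquad \mu=A\nu,\qquad s=\frac\nu\varepsilon .$$

In $\mathbb R^{k+1}$, with coordinates $0,\dots,k$, take the funnel

$$\Omega=\big\{x:\ \|x\|\le1,\ \ x[0]\ge0,\ \ |x[i]|\le\nu+\varepsilon x[0]\ \text{ for }1\le i\le k\big\}.$$

It contains the cube $C$. It also contains the ball of radius $\varepsilon/2$ centered at $(3/4,0,\dots,0)$, so $\|e\|_\Omega\le\|e\|/\varepsilon$. Thus $\psi=\|\cdot\|^2/(2\varepsilon^2)$ satisfies (1) with constant $2/\varepsilon^2=\kappa$.

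Let $\chi(q)$ equal $0$ for $q\le0$, equal $q^2/2$ for $0\le q\le1$, and equal $q-\frac12$ for $q\ge1$. Define

$$F_{i,\sigma}(x)=\mu+\sigma\mu x[i]+\mu s\,\chi\Big(\frac{x[0]-\sigma x[i]-\nu}s\Big).$$

These functions are convex, and their smoothness constant is at most $2\mu/s=2\varepsilon A\le\Lambda$. On $\Omega$ they take values in $[0,4\mu]\subseteq[0,B]$. The last summand is nonnegative and vanishes on $C$, so the first hypothesis of Lemma 7 holds.

For the second hypothesis, fix $x\in\Omega$.

- If $x[0]\ge2s+4\nu$, then $x[0]-|x[i]|-\nu\ge x[0]/2-2\nu\ge s$. In this region every $F_{i,\sigma}(x)$ equals $\mu(1+x[0]-\nu-s/2)$.
- If $x[0]<2s+4\nu$, then $|x[i]|\le\nu+\varepsilon(2s+4\nu)\le5\nu$ for all $i\ge1$. For fixed $x[0]$, all the costs are the same $\mu$-Lipschitz function of $\sigma x[i]$, because $0\le\chi'\le1$. So any two differ by at most $10\mu\nu$.

Lemma 7 now gives regret at least $\sqrt{AV/60}\gtrsim\min\{V,\kappa^{1/4}\sqrt{\Lambda V}\}$. ∎

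**Remark.** Theorem 2 is tight in the same worst-case sense when $V\ge B$. For an integer $n\ge1$, take $G=\sqrt{2R}$, $P=(n-1)\sqrt{2R}$ and $Q=n-1$. This budget admits every sequence with at most $n-1$ switches, and the upper bound is of order

$$\sqrt{nLRV}+\min\Big\{V,\sqrt{n(\kappa B+\sqrt\kappa LR)V}\Big\}.$$

Concatenate $n$ independent instances of Theorem 4, each with variation $V'=V/(2n)$ and range $B'=\min\{B,V'\}$. The total variation is at most $n(V'+B')\le V$, and the $n$ lower bounds sum to at least a constant times the displayed quantity. We make no optimality claim for the special case where the comparators are the per-round minimizers.

## References

[1] T. Yang. Online accelerated gradient descent and variational regret bounds. Manuscript, 2016.

[2] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[3] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.

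[4] N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

[5] T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

[6] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

[7] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[8] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *JMLR*, 2024.

[9] H. Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.

[10] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

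[11] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[12] A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

[13] J.-K. Wang, J. Abernethy, and K. Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.

[14] A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: Competing with dynamic comparators. *AISTATS*, 2015.

[15] A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, 2018.

[16] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[17] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

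[18] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

## A Proof of Lemma 5

We use dual averaging with the regularizer $-\lambda\sqrt{1-\|x\|^2}$, where $\lambda=5B\sqrt k$. Explicitly, with $g_t=\nabla f_t(x_t)$,

$$\zeta_t=-\sum_{s\le t}g_s,\qquad \Phi_t=\sqrt{\lambda^2+\|\zeta_t\|^2},\qquad x_t=\zeta_{t-1}/\Phi_{t-1}.$$

Put $\ell_t=\langle g_t,x_t\rangle$ and $\beta=2B/\lambda\le2/5$. By convexity, $\langle g_t,y-x_t\rangle\le B$ for every $y$ in the ball. Thus $\|g_t\|\le B+\ell_t$, which also implies $\ell_t\ge-B/2$. It follows that

$$\Phi_t^2=(\Phi_{t-1}-\ell_t)^2+\|g_t\|^2-\ell_t^2\le(\Phi_{t-1}-\ell_t)^2+B^2+2B\ell_t . \tag{5}$$

We show by induction that $\Phi_t\le\lambda+Bt/2$ for $t\le k$. Suppose this holds for $t-1$. Then $4B\Phi_{t-1}\le(20\sqrt k+2k)B^2\le\lambda^2$. From $\ell_t\le\|x_t\|(B+\ell_t)$ and $1-\|x_t\|^2=\lambda^2/\Phi_{t-1}^2$, we get

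$$\ell_t\le\frac B{1-\|x_t\|}\le\frac{2B\Phi_{t-1}^2}{\lambda^2}\le\frac{\Phi_{t-1}}2 .$$

Hence $2(\Phi_{t-1}-\ell_t)\ge\lambda$. Apply $\sqrt{p^2+q}\le p+q/(2p)$ to (5), noting that $B^2+2B\ell_t\ge0$. This gives

$$\Phi_t-\Phi_{t-1}\le-(1-\beta)\ell_t+\frac{\beta B}2\le\frac B2, \tag{6}$$

which completes the induction.

Summing the first inequality in (6), and using $\Phi_k\ge\Phi_0=\lambda$, we obtain

$$\sum_{t\le k}\ell_t\le\lambda-\Phi_k+\frac{k\beta B}{2(1-\beta)} .$$

For every $u$ in the ball, the regret against $u$ is therefore at most

$$\sum_{t\le k}\ell_t+\langle\zeta_k,u\rangle\le\sum_{t\le k}\ell_t+\Phi_k\le5B\sqrt k+\frac{B\sqrt k}3\le6B\sqrt k .\qquad∎$$
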